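# The Exact Price of Unknown Noise Variances in Minimax MSE Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The linear minimax mean-squared error (MSE) estimator of a bounded parameter vector requires the noise covariance, or an uncertainty set containing it. We determine the cost of having neither, when the diagonalizing basis of the covariance is known and the variances in that basis are arbitrary. For a ball, an ellipsoid, or any solid quadratically convex set aligned with the basis, we construct one nonlinear estimator whose MSE is at most 4 times the linear minimax MSE for the true covariance. If only the noise mean and covariance structure are specified, no estimator achieves a smaller factor, for any such set in any dimension. For Gaussian noise and a ball, the same estimator achieves the factor 2, which is the best dimension-free constant. For Gaussian noise and an ellipsoid, it achieves 2 up to a term that vanishes as the effective dimension grows. If the basis is also unknown, no finite factor is possible in general.**

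***Index Terms*—Adaptive estimation, covariance uncertainty, lower bounds, minimax estimation.**

## I. INTRODUCTION

A bound on the parameter vector in a linear model $\mathbf y=\mathbf{Hx}+\mathbf w$ can be used to reduce the mean-squared error (MSE) of the least-squares estimator. If $\|\mathbf x\|\le U$ and the noise covariance $\mathbf C_w$ is known, the linear minimax estimator is a shrinkage of the weighted least-squares (WLS) estimator [2]. Ellipsoidal and quadratically convex constraints were treated in [3], [4]. In each case the amount of shrinkage depends on $\mathbf C_w$.

Eldar [1] relaxed this dependence. In her model, a known matrix jointly diagonalizes $\mathbf C_w$ and $\mathbf{HH}^*$, and the diagonal values lie in a given convex set. The linear minimax estimator is then matched to a least-favorable member of the set. More general signal and covariance sets were studied in [5]. These designs need the uncertainty set as an input, and they can be very conservative when it is large.

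Several methods use less prior information. Blind minimax estimation [6] estimates $U$ from the data, but assumes that $\mathbf C_w$ is known. Spectral regularization without the noise level has been analyzed for white noise [7] and in an average-case setting [8]. The method of quasi-solutions [9], or constrained least squares, uses only the constraint set, but it can be far from minimax on ellipsoids [10], [11]. The closest result that we know of is due to Neykov [12]. Using a tree of packings, he attains the minimax risk on any bounded convex set, up to an absolute constant, in white Gaussian noise of unknown level. For colored noise his guarantee is in terms of the largest variance.

Here all the diagonal values of $\mathbf C_w$ are unknown and unrestricted, and there are no training data. The benchmark is the linear minimax estimator that is given the true covariance. We show that the smallest achievable ratio to this benchmark is exactly 4 over all zero-mean noise distributions with the given covariance structure. This holds for every solid quadratically convex constraint aligned with the diagonalizing basis. The estimator that attains it solves one convex program, which for an ellipsoid reduces to a scalar equation. For Gaussian noise and the norm constraint of [1], its loss is at most a factor of 2 (3 dB), and no smaller factor holds in all dimensions.

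Section II defines the estimator and states the results, which are proved in Section III. Section IV gives two comparisons with other estimators, and shows that the diagonalizing matrix cannot in general be left unknown.

## II. COVARIANCE-FREE ESTIMATOR

Vectors are either all real or all complex, and complex Gaussian noise is taken to be circular. We write $(\cdot)^*$ for the conjugate transpose, $\circ$ for the entrywise product, $a_+=\max(a,0)$, and $E\{X;A\}=E\{X1_A\}$.

We use the model of [1]:

$$\mathbf y=\mathbf{Hx}+\mathbf w,\qquad \mathbf H=\mathbf Q\begin{bmatrix}\Sigma\\ \mathbf 0\end{bmatrix}\mathbf V^*,\qquad \mathbf C_w=\mathbf Q\,\mathrm{diag}(\delta_1,\dots,\delta_n)\,\mathbf Q^*. \tag{1}$$

The matrix $\mathbf H$ is $n\times m$, $\mathbf Q$ is invertible, $\mathbf V$ is unitary, and $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_m)$ with $\sigma_i>0$. These matrices are known. The noise has zero mean, and the values $\delta_i>0$ are unknown.

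Let $\mathbf z$ be $\Sigma^{-1}$ times the first $m$ entries of $\mathbf Q^{-1}\mathbf y$, and let $\mathbf u$ consist of the remaining entries. Then

$$\mathbf z=\boldsymbol\theta+\boldsymbol\xi,\qquad \boldsymbol\theta=\mathbf V^*\mathbf x,$$

where the $\xi_i$ are uncorrelated, with variances $v_i=\delta_i/\sigma_i^2$. The vector $\mathbf u$ is pure noise, uncorrelated with $\boldsymbol\xi$. The WLS estimator equals $\mathbf{Vz}$ for every choice of the $\delta_i$.

The prior information is

$$\boldsymbol\theta\in\mathcal K=\{\boldsymbol\theta:(|\theta_1|^2,\dots,|\theta_m|^2)\in\mathcal T\}. \tag{2}$$

Here $\mathcal T\subset[0,\infty)^m$ is compact and convex, and contains a vector with positive entries. It is also solid: $\mathbf 0\le\mathbf t'\le\mathbf t\in\mathcal T$ implies $\mathbf t'\in\mathcal T$. These are the quadratically convex sets of [4]. They include boxes, $\ell_p$ balls with $p\ge2$, and the ellipsoids

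$$\sum_i b_i|\theta_i|^2\le U^2,\qquad 0<b_1\le\dots\le b_m. \tag{3}$$

Our benchmark is the linear minimax MSE with known covariance,

$$R=\min_{\mathbf G}\max_{\boldsymbol\theta\in\mathcal K}E\|\mathbf{Gy}-\mathbf x\|^2.$$

For the ball $\|\mathbf x\|\le U$ it is given by [1], [2]

$$R=\frac{U^2\gamma}{U^2+\gamma},\qquad \gamma=\sum_i v_i. \tag{4}$$

The *price* of an estimator over a class of noise distributions is the supremum of $E\|\hat{\mathbf x}-\mathbf x\|^2/R$ over that class and over $\boldsymbol\theta\in\mathcal K$. The denominator is always evaluated at the true covariance.

We propose the covariance-free estimator $\hat{\mathbf x}_{\rm CF}=\mathbf V(\mathbf h\circ\mathbf z)$, where $\mathbf h$ solves

$$\min_{\mathbf h\in[0,1]^m}\ \sum_i(1-h_i)^2|z_i|^2\quad\text{subject to}\quad (h_1|z_1|^2,\dots,h_m|z_m|^2)\in\mathcal T. \tag{5}$$

We set $h_i=1$ if $z_i=0$, which makes the solution unique. Euclidean projection onto $\mathcal K$ solves the same problem with $h_i^2|z_i|^2$ in the constraint. Section IV-B shows that the change of exponent matters.

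For the ellipsoid (3), the optimality conditions give

$$h_i=(1-\lambda b_i)_+ \tag{6}$$

whenever $z_i\neq0$, where $\lambda\ge0$ is the smallest value with $\sum_i b_i(1-\lambda b_i)_+|z_i|^2\le U^2$. For the ball,

$$\hat{\mathbf x}_{\rm CF}=\min\left(1,\frac{U^2}{\|\hat{\mathbf x}_{\rm WLS}\|^2}\right)\hat{\mathbf x}_{\rm WLS}. \tag{7}$$

The gain in (7) is the familiar Wiener gain $U^2/(U^2+\gamma)$, with the observed energy substituted for the denominator and the result capped at 1.

For $\mathbf d\in[0,1]^m$, denote the worst-case bias of the filter $\mathbf d\circ\mathbf z$ by

$$B(\mathbf d)=\max_{\mathbf t\in\mathcal T}\Big(\sum_i(1-d_i)^2t_i\Big)^{1/2}.$$

*Theorem 1:* Consider the model (1) with any constraint (2). For every $\boldsymbol\theta\in\mathcal K$, every realization of the noise, and every $\mathbf d\in[0,1]^m$,

$$\|\hat{\mathbf x}_{\rm CF}-\mathbf x\|\le\|\mathbf d\circ\mathbf z-\boldsymbol\theta\|+B(\mathbf d). \tag{8}$$

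Over all zero-mean noise distributions with covariance of the form (1), the price of $\hat{\mathbf x}_{\rm CF}$ is 4, and every estimator has price at least 4.

The lower bound uses highly skewed noise. A mild shape condition halves the constant.

*Theorem 2:* Consider the model (1) with $\|\mathbf x\|\le U$. Suppose that $\mathrm{Re}(\mathbf c^*\mathbf w)$ has a symmetric unimodal distribution for every $\mathbf c$, as it does for Gaussian noise. Then, in every dimension,

$$E\|\hat{\mathbf x}_{\rm CF}-\mathbf x\|^2\le\frac{2U^2\gamma}{U^2+\gamma}=2R.$$

Conversely, every estimator has price at least $2-9m^{-1/3}$ over Gaussian noise.

For the ellipsoid (3), define the effective dimension

$$N=R/\omega,\qquad \omega=\max_i\min(v_i,U^2/b_i).$$

It is large when no single coordinate can account for much of the risk.

*Theorem 3:* Consider the model (1) with Gaussian noise and the constraint (3). Then

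$$E\|\hat{\mathbf x}_{\rm CF}-\mathbf x\|^2\le(2+8N^{-1/3})R. \tag{9}$$

Conversely, suppose that $k$ of the weights $b_i$ lie in an interval $[b,\kappa b]$. Then every estimator has price at least

$$1+\kappa^{-1}-9k^{-1/3} \tag{10}$$

over the Gaussian distributions with $N\ge k/2$.

For Sobolev weights $b_i=i^{2s}$ with fixed $s>0$, take the largest $k=\lceil\sqrt m\,\rceil$ weights. The constants in (9) and (10) then both tend to 2 as $m\to\infty$. We do not determine the exact Gaussian price in a fixed dimension, or whether the remainder in (9) can be removed.

Two consequences relate these results to [1]. First, the minimax value in [1] is the maximum of (4) over the uncertainty set. The single estimator (7) is therefore within a factor of 4 of that value for all uncertainty sets at once, and within a factor of 2 for Gaussian noise. Since a single covariance is a convex uncertainty set, the lower bounds apply to this formulation too. Second, (8) with $d_i=1$ shows that $\hat{\mathbf x}_{\rm CF}$ is at least as accurate as the WLS estimator for every noise realization.

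## III. PROOFS OF THE THEOREMS

We first bound the error for each noise realization. We then derive all the lower bounds from one lemma. Finally, we sharpen the upper bound for balls and ellipsoids.

### A. Pointwise Error Bound

As in [1], [4], the benchmark is attained by a diagonal filter. To see this, write $\mathbf V^*\mathbf{Gy}=\mathbf{Dz}+\mathbf D'\mathbf u$. Averaged over all sign changes of the $\theta_i$, the MSE is at least

$$\sum_i\left(|D_{ii}|^2v_i+|1-D_{ii}|^2|\theta_i|^2\right).$$

Projecting $D_{ii}$ onto $[0,1]$ increases neither term. Hence

$$R=\min_{\mathbf d\in[0,1]^m}\Big\{\sum_i d_i^2v_i+B(\mathbf d)^2\Big\}. \tag{11}$$

*Lemma 1:* For every $\boldsymbol\theta\in\mathcal K$ and every $\boldsymbol\xi$,

$$\|\hat{\mathbf x}_{\rm CF}-\mathbf x\|^2\le\sum_i h_i|\xi_i|^2. \tag{12}$$

*Proof:* Put $\hat t_i=h_i|z_i|^2$ and

$$\Phi(\mathbf t)=\sum_{i:\,z_i\ne0}\frac{(|z_i|^2-t_i)^2}{|z_i|^2}.$$

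By (5), $\hat{\mathbf t}$ minimizes $\Phi$ over those $\mathbf t\in\mathcal T$ with $t_i\le|z_i|^2$ for all $i$. Replacing $t_i$ by $\min(t_i,|z_i|^2)$ preserves membership in $\mathcal T$ and does not increase $\Phi$. Thus $\hat{\mathbf t}$ minimizes $\Phi$ over all of $\mathcal T$.

The partial derivatives of $\Phi$ at $\hat{\mathbf t}$ are $-2(1-h_i)$. Since $\mathcal T$ is convex and contains $(|\theta_i|^2)_i$, first-order optimality gives

$$\sum_i(1-h_i)\left(|\theta_i|^2-h_i|z_i|^2\right)\le0.$$

Summing the identity

$$|h_iz_i-\theta_i|^2=h_i|\xi_i|^2+(1-h_i)\left(|\theta_i|^2-h_i|z_i|^2\right)$$

over $i$ proves the lemma. ∎

Now write $\xi_i=(d_iz_i-\theta_i)+(1-d_i)z_i$. By the triangle inequality,

$$\Big(\sum_i h_i|\xi_i|^2\Big)^{1/2}\le\Big(\sum_i h_i|d_iz_i-\theta_i|^2\Big)^{1/2}+\Big(\sum_i(1-d_i)^2\hat t_i\Big)^{1/2}.$$

Since $h_i\le1$ and $\hat{\mathbf t}\in\mathcal T$, this proves (8). If $\mathbf d$ is optimal in (11), each term on the right of (8) has mean square at most $R$. The MSE is therefore at most $4R$.

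### B. Lower Bounds

As is usual in lower bounds for adaptation [13], accuracy under one model forces errors under another. Here the constraint takes a rigid form.

Throughout this subsection, $\mathbf u$ is standard Gaussian and independent of $\boldsymbol\xi$. We let $\mathbf g$ be a standard Gaussian $m$-vector, with $E|g_i|^2=1$. Note that $\mathcal K$ is convex and symmetric, with nonempty interior $\mathcal K^\circ$.

*Lemma 2:* Suppose that $\hat{\mathbf x}$ has a finite price $P$ over the noise distributions $\boldsymbol\xi=\epsilon\mathbf g$, $0<\epsilon<\epsilon_0$. Then, for every $\boldsymbol\theta$ and every $\boldsymbol\xi$ having a density,

$$E\|\hat{\mathbf x}-\mathbf x\|^2\ge E\{\|\boldsymbol\xi\|^2;\ \boldsymbol\theta+\boldsymbol\xi\in\mathcal K^\circ\}. \tag{13}$$

*Proof:* Let $f(\mathbf z)$ be the average of $\mathbf V^*\hat{\mathbf x}$ over $\mathbf u$. It exists for almost every $\mathbf z$ because the Gaussian MSE is finite. By Jensen's inequality, its MSE is no larger than that of $\hat{\mathbf x}$.

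For $\boldsymbol\xi=\epsilon\mathbf g$ we have $R\le m\epsilon^2$, so $E\|f(\mathbf z)-\mathbf z\|^2\le2(P+1)m\epsilon^2$ for all $\boldsymbol\theta\in\mathcal K$. Integrating over $\boldsymbol\theta\in\mathcal K$,

$$\int\|f(\mathbf z)-\mathbf z\|^2\Pr(\mathbf z-\epsilon\mathbf g\in\mathcal K)\,d\mathbf z\le2(P+1)m\epsilon^2\,\mathrm{vol}(\mathcal K).$$

As $\epsilon\to0$, the probability tends to 1 on $\mathcal K^\circ$. By Fatou's lemma, $f(\mathbf z)=\mathbf z$ almost everywhere on $\mathcal K^\circ$, and (13) follows. ∎

To complete the proof of Theorem 1, consider an estimator with finite price and fix $\boldsymbol\theta\in\mathcal K^\circ$. Let

$$\xi_i=2\theta_i(J_i/p-1)+\epsilon g_i,$$

where the $J_i$ are Bernoulli($p$) variables, independent of each other and of $\mathbf g$. This noise has zero mean, a density, and a positive diagonal covariance. With probability $(1-p)^m$ all the $J_i$ vanish, so (13) gives

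$$E\|\hat{\mathbf x}-\mathbf x\|^2\ge(1-p)^mE\{\|\epsilon\mathbf g-2\boldsymbol\theta\|^2;\ \epsilon\mathbf g-\boldsymbol\theta\in\mathcal K^\circ\}.$$

The right side tends to $4\|\boldsymbol\theta\|^2$ as $p,\epsilon\to0$. On the other hand, $R\le B(\mathbf 0)^2=\sup_{\mathcal K^\circ}\|\boldsymbol\theta\|^2$ for every covariance. The price is therefore at least 4, which proves Theorem 1.

We next prove (10). Put $\eta=k^{-1/3}$. We may assume $\eta<1/4$, since otherwise (10) is negative. Choose $\boldsymbol\theta=\mathbf 0$ and Gaussian noise with variance $\Gamma/k$ on each of the $k$ selected coordinates and $\epsilon^2$ on the others, where

$$\Gamma=\frac{U^2}{\kappa b(1+\eta)}.$$

The vector with entries $\Gamma/k$ on the selected coordinates and zero elsewhere belongs to $\mathcal T$. Since $d^2+(1-d)^2\ge1/2$, (11) gives $R\ge\Gamma/2$. Thus $N\ge k/2$ for small $\epsilon$. The same argument gives $N\ge m/2$ for $\boldsymbol\xi=\epsilon\mathbf g$ with small $\epsilon$. Lemma 2 therefore applies to any estimator with finite price over the class in Theorem 3.

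Let $S$ be the average of $k$ of the variables $|g_i|^2$. It has mean 1 and variance at most $2/k$. Since $S/(S-1)^2$ decreases for $S>1$,

$$E\{S;\ S\ge1+\eta\}\le\frac{2(1+\eta)}{k\eta^2}\le4\eta.$$

By (13) and Fatou's lemma,

$$\liminf_{\epsilon\to0}E\|\hat{\mathbf x}-\mathbf x\|^2\ge\Gamma E\{S;\ S<1+\eta\}\ge\Gamma(1-4\eta).$$

In (11), take $d_i=\alpha$ on the selected coordinates and $d_i=1$ elsewhere. This gives

$$\limsup_{\epsilon\to0}R\le\min_\alpha\{\alpha^2\Gamma+(1-\alpha)^2U^2/b\}=\frac{\Gamma}{1+1/(\kappa(1+\eta))}.$$

The price is thus at least $(1-4\eta)(1+\kappa^{-1}-\eta)\ge1+\kappa^{-1}-9\eta$. This proves (10). The case $\kappa=1$, $k=m$ is the lower bound in Theorem 2.

### C. Unimodal Noise on a Ball

Normalize $U=1$ and treat complex vectors as real vectors of twice the length. Let $r=\|\boldsymbol\theta\|\le1$, and let $s$ be the component of $\boldsymbol\xi$ along $\boldsymbol\theta$, or along any fixed direction if $r=0$. Define

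$$q=\|\boldsymbol\xi\|^2\ge s^2,\qquad \rho=\|\mathbf z\|^2=r^2+2rs+q,\qquad D=2r^2+2rs-1.$$

By (7), the squared error is $L=q$ if $\rho\le1$, and

$$L=r^2-\frac D\rho=r^2-1+\frac{1-r^2+q}{\rho}\qquad\text{if }\rho\ge1. \tag{14}$$

We will bound $EL$ by affine functions of $\gamma=Eq$. Fix $a\in[0,1/3]$ and put

$$X=L-aq-(1-a)(1-r^2-2rs).$$

Since $Es=0$,

$$EL=a\gamma+(1-a)(1-r^2)+EX. \tag{15}$$

Write $s=(1+r)\tau/2$, and let $G(\tau)$ be the supremum of $X$ over $q\ge s^2$.

*The range $|\tau|\le2$.* If $\rho\le1$, then $X=(1-a)(\rho-1)\le0$. If $\rho\ge1$, then

$$X=(1-1/\rho)(D-a\rho)\le\big(\sqrt{D_+}-\sqrt a\big)_+^2.$$

Moreover,

$$r^2(1+2\tau)-D=(1-r)(1+r-r\tau)\ge0.$$

For $a>0$ we also have $D+1=2r(r+s)\le2r\sqrt\rho\le a\rho+r^2/a$, so that $D-a\rho\le r^2(1/a-1)$. Together these bounds give

$$G(\tau)\le r^2\psi(\tau),\qquad \psi(\tau)=\min\Big\{\big(\sqrt{(1+2\tau)_+}-\sqrt a\big)_+^2,\ \frac1a-1\Big\}, \tag{16}$$

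where $1/0=\infty$.

*The range $|\tau|>2$.* Let $F(s)=\sup_{q\ge s^2}(L-aq)$, so that

$$G(\tau)+G(-\tau)=F(s)+F(-s)-2(1-a)(1-r^2).$$

Take $\tau>2$, that is, $s>s_0=1+r$. Whenever the component has magnitude at least $s_0$, we have $\rho\ge1$. By (14), $L$ is then nonincreasing in $s$ for fixed $q$. Hence $F(s)\le F(s_0)$.

For the component $-s$, put $\zeta=1/(s-r)$. The estimate has norm $\rho^{-1/2}\le\zeta$, so $F(-s)\le(r+\zeta)^2-as_0^2$. Taking $q=s_0^2$ shows that $F(-s_0)\ge(1+r)^2-as_0^2$. Thus

$$F(-s)\le F(-s_0)-(1-\zeta)(1+2r+\zeta).$$

Let $\zeta_1=1/(\tau-1)$. From $1+r(\tau-2)\le s-r\le\tau-1$ we get $\zeta\ge\zeta_1$ and $1-\zeta\ge r(1-\zeta_1)$. Therefore

$$(1-\zeta)(1+2r+\zeta)\ge r^2(1-\zeta_1)(3+\zeta_1)=r^2\Big[4-\Big(\frac\tau{\tau-1}\Big)^2\Big].$$

*Averaging.* Applying (16) at $\tau=\pm2$, where $\psi(-2)=0$, we conclude that $G(\tau)+G(-\tau)\le r^2\Psi(|\tau|)$ for all $\tau$, with

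$$\Psi(\tau)=\begin{cases}\psi(\tau)+\psi(-\tau),&0\le\tau\le2,\\[2pt] \psi(2)-4+\big(\tau/(\tau-1)\big)^2,&\tau>2.\end{cases}$$

The Appendix shows that

$$\int_0^A\Psi(\tau)\,d\tau\le2cA\quad\text{for all }A>0 \tag{17}$$

for each of the pairs $(a,c)=(\frac13,\frac23)$, $(\frac1{10},\frac{17}{15})$ and $(0,\frac{17}{10})$.

By Khintchine's theorem [14], a symmetric unimodal distribution is a mixture of uniform distributions on intervals $[-A,A]$, $A\ge0$. Thus (17) gives $EX\le cr^2$, the case $A=0$ following by continuity of $\Psi$. Each pair satisfies $1-a\le c$, so (15) yields $EL\le a\gamma+c$. Lemma 1 also gives $EL\le\gamma$. Hence

$$EL\le\min\Big\{\gamma,\ \frac\gamma3+\frac23,\ \frac\gamma{10}+\frac{17}{15},\ \frac{17}{10}\Big\}.$$

The first three expressions are the chords of the increasing concave function $2\gamma/(1+\gamma)$ over $[0,1]$, $[1,2]$ and $[2,17/3]$. The fourth is its value at $17/3$. Therefore $EL\le2\gamma/(1+\gamma)$, which completes the proof of Theorem 2.

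### D. Gaussian Noise on an Ellipsoid

If $N\le64$, then (9) follows from Theorem 1. Assume $N>64$ and put $M=N^{2/3}>16$. Let $\mathbf d$ be optimal in (11), and write $\beta_i=1-d_i$ and $B=B(\mathbf d)$. Since $\sum_i\beta_i^2h_i|z_i|^2\le B^2$, Lemma 1 gives

$$\|\hat{\mathbf x}_{\rm CF}-\mathbf x\|^2\le2B^2+\sum_iW_i,\qquad W_i=h_i\left(|\xi_i|^2-2\beta_i^2|z_i|^2\right). \tag{18}$$

We split the sum according to the noise variance.

*Coordinates with $v_i\le M\omega$.* Call this index set $I$. Since $1\le2d_i^2+2\beta_i^2$,

$$W_i\le2d_i^2|\xi_i|^2+h_iY_i,\qquad Y_i=-2\beta_i^2\left(|\theta_i|^2+2\,\mathrm{Re}\,\bar\theta_i\xi_i\right).$$

By (6), the $h_i$ almost surely form a nonincreasing sequence in $[0,1]$. Summation by parts gives

$$\sum_{i\in I}h_iY_i\le\max_{0\le j\le m}S_j,\qquad S_j=\sum_{i\in I,\ i\le j}Y_i.$$

For $i\in I$, the $Y_i$ are independent Gaussian variables with mean $-2\beta_i^2|\theta_i|^2$ and variance at most $16\beta_i^2|\theta_i|^2M\omega$. Hence $E\exp(Y_i/(4M\omega))\le1$. The maximal inequality for nonnegative supermartingales gives $\Pr(\max_jS_j>t)\le e^{-t/(4M\omega)}$ for $t>0$. It follows that

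$$\sum_{i\in I}EW_i\le2\sum_id_i^2v_i+4M\omega. \tag{19}$$

*Coordinates with $v_i>M\omega$.* For these, the definition of $\omega$ forces $U^2/b_i\le\omega<v_i/M$.

The function $\sum_i(d_i^2v_i+(1-d_i)^2t_i)$ is continuous, convex in $\mathbf d$ and linear in $\mathbf t$, on compact convex sets. It therefore has a saddle point $(\mathbf d,\mathbf t^\circ)$ [15]. Minimizing over $\mathbf d$ at $\mathbf t^\circ$ gives $d_i=t_i^\circ/(t_i^\circ+v_i)$. As $t_i^\circ\le U^2/b_i<v_i/16$, we obtain $\beta_i>16/17$, and so $2\beta_i^2>7/4$.

Rotate the coordinate so that $\theta_i\ge0$, and put $Z=\mathrm{Re}\,z_i$. Then

$$W_i\le\left(\theta_i^2-2\theta_iZ-\tfrac34Z^2\right)_+.$$

The Lebesgue integral of the right side over $Z$ is $\frac8{27}7^{3/2}\theta_i^3\le5.5\,\theta_i^3$. The density of $Z$ is at most $(\pi v_i)^{-1/2}$. Using $\theta_i^2\le v_i/M$ and $\beta_i^2>7/8$, we get $EW_i\le4\beta_i^2\theta_i^2/\sqrt M$. Hence

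$$\sum_{i\notin I}EW_i\le\frac{4B^2}{\sqrt M}\le\frac{4R}{\sqrt M}. \tag{20}$$

Combining (18)–(20), the MSE is at most

$$2R+4M\omega+4R/\sqrt M=(2+8N^{-1/3})R.$$

This completes the proof of Theorem 3.

## IV. EXAMPLES

### A. Band Uncertainty

Suppose that $\|\mathbf x\|\le U$, and that bounds $l_i\le\delta_i\le u_i$ allow $\gamma$ to range from $U^2/100$ to $100U^2$. The estimator of [1] multiplies $\hat{\mathbf x}_{\rm WLS}$ by $1/101$. When $\|\mathbf x\|=U$, its squared bias is $(100/101)^2U^2$. At the lower end of the band $R=U^2/101$, so its MSE exceeds $99R$.

The estimator (7) does not use the band, and in Gaussian noise its MSE is at most $2R$ throughout. In exchange, it gives up the guarantee of MSE at most $R$ at the upper end of the band.

When the variances are unrestricted, every linear estimator has infinite price. Indeed, by the proof of Lemma 2, a linear estimator with finite price would be unbiased. Its MSE would then be at least $\gamma$, whereas $R\le U^2$.

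### B. Constrained Least Squares

Euclidean projection of $\mathbf z$ onto $\mathcal K$ also uses no variances, but its price is unbounded even over two-dimensional ellipsoids. The mechanism is the one behind the white-noise examples of [10], [11].

Take real data, $\mathcal K=\{\theta_1^2+A^2\theta_2^2\le1\}$ with $A\ge2$, $\boldsymbol\theta=(1,0)$, and Gaussian noise with variances $(\epsilon^2,1)$. The filter $\mathbf d=(1,0)$ shows that $R\le\epsilon^2+A^{-2}$. As $\epsilon\to0$, the projection tends to $\big(1/(1+\lambda),\ \xi_2/(1+\lambda A^2)\big)$, where

$$\frac{A^2\xi_2^2}{(1+\lambda A^2)^2}=1-\frac1{(1+\lambda)^2}\le2\lambda.$$

If $|\xi_2|\ge1$, this forces $\lambda\ge A^{-2/3}/2$, so the error in the first coordinate is at least $A^{-2/3}/3$. The price is therefore at least $\Pr(|\xi_2|\ge1)A^{2/3}/9$, which diverges with $A$.

### C. Unknown Eigenvectors

Knowledge of $\mathbf Q$ cannot in general be dropped, even if the eigenvalues of $\mathbf C_w$ are known.

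*Proposition 1:* Let $\mathbf H=(1,0)^T$, $|x|\le U$ and $0<\varrho<1$. Let the noise be real Gaussian with covariance

$$\mathbf C_\pm=\epsilon^2\begin{bmatrix}1&\pm\varrho\\ \pm\varrho&1\end{bmatrix},$$

where only the sign is unknown. Every estimator has price at least $(1-2\epsilon/U)\varrho^2/(1-\varrho^2)$.

*Proof:* Write $y_1=x\pm\varrho y_2+e$, where $e$ is independent of $y_2$ and has variance $\epsilon^2(1-\varrho^2)$. For either sign, $R\le\epsilon^2(1-\varrho^2)$.

Average the MSE over the sign and over $x$ uniform on $[-U,U]$. For fixed $y_2$, substitute $x'=x\pm\varrho y_2$ and keep only the range $|x'|\le U-\varrho|y_2|$, which is common to both signs. The two errors are $\hat x(x'+e,y_2)-x'\pm\varrho y_2$, and the mean of their squares is at least $\varrho^2y_2^2$. The average MSE is thus at least

$$E\{\varrho^2y_2^2(1-|y_2|/U)\}\ge\varrho^2\epsilon^2(1-2\epsilon/U).$$

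Dividing by the bound on $R$ proves the claim. ∎

For any fixed $\epsilon<U/2$, this bound diverges as $\varrho\to1$.

## APPENDIX

We prove (17). The first expression in the minimum in (16) is convex in $\tau$ and is at most 2 for $\tau\le1/2$. The cap $1/a-1\ge2$ can therefore act only where $\psi(-\tau)=0$. It follows that $\Psi$ is nondecreasing on $[0,2]$.

Consequently $\int_0^A(\Psi-2c)\,d\tau$ is convex in $A\in[0,2]$ and vanishes at $A=0$. It thus suffices to show that $I_1+I_2\le4c$, where

$$I_1=\int_{-2}^2\psi\,d\tau,\qquad I_2=\int_2^\infty(\Psi-2c)_+\,d\tau.$$

Put

$$\Delta=\sqrt{\psi(2)}=\min\big(\sqrt5-\sqrt a,\ \sqrt{1/a-1}\big),\qquad \nu=\sqrt{4+2c-\Delta^2}.$$

The substitution $p=\sqrt{1+2\tau}$ gives

$$I_1=\frac{\Delta^4}4+\frac{\sqrt a\,\Delta^3}3+\frac{\Delta^2}2\left(5-(\Delta+\sqrt a)^2\right).$$

For $\tau>2$ we have $\Psi-2c=(\tau/(\tau-1))^2-\nu^2$. In all three cases $1<\nu<2$, so this is positive exactly when $\tau<\nu/(\nu-1)$. Integrating,

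$$I_2=-2\ln(\nu-1)-\nu(2-\nu).$$

These closed forms give the following values.

| $a$ | $c$ | $\Delta^2$ | $\nu^2$ | $I_1$ | $I_2$ | $4c$ |
|---|---|---|---|---|---|---|
| $1/3$ | $2/3$ | $2$ | $10/3$ | $<2.579$ | $<0.066$ | $>2.666$ |
| $1/10$ | $17/15$ | $5.1-\sqrt2$ | $7/6+\sqrt2$ | $<4.143$ | $<0.369$ | $>4.533$ |
| $0$ | $17/10$ | $5$ | $12/5$ | $6.25$ | $<0.501$ | $6.8$ |

In each row $I_1+I_2<4c$, which proves (17).
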